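# The expressive power of disjunction-free default logics: the fixed-point/co-NP frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal unary (NU) theories are the classical fragment of default logic with tractable skeptical entailment. Angiulli, Ben-Eliyahu-Zohary and Palopoli used them to obtain tractable cases of outlier detection. They also showed that NU theories express all NL queries over ordered databases that are completed, that is, store the complement of each relation. We prove that over completed databases, ordered or not, NU theories express exactly the Boolean queries of least fixed-point logic (LFP), and that acyclic theories suffice. With an order they therefore capture P.

We then classify all fragments obtained by bounding the numbers of positive and negative literals in each part of a disjunction-free default, normal or not. Thirteen explicit fragments and their subfragments are tractable, and every query they express is an NU query. Every other fragment expresses exactly the co-NP queries over ordered databases. It also expresses a query over unordered databases that is provably not an NU query. Hence, unless P = NP, no tractable fragment of this kind goes beyond NU. Finally, over quasi-acyclic NU theories, recognizing strong outliers expresses exactly LFP, while recognizing general outliers expresses exactly NP.

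## 1. Introduction

Suppose that an agent keeps her observations in a database and her expectations in a set of default rules (Reiter, 1980). To find out what she should believe, or which observations are anomalous, she has to decide skeptical entailment. She thus faces a trade-off in choosing the form of her rules. Rich rules make entailment intractable, while simple ones may be unable to say what she knows.

The best-known compromise is the class of *normal unary* (NU) theories of Kautz and Selman (1991). An NU default has at most one letter as its prerequisite and concludes a single literal. Angiulli et al. (2011) built their tractable cases of outlier detection on this class. To show that it is not too poor to be useful, a question they trace to Kautz and Selman, they proved that NU theories express all NL queries over ordered completed databases. This leaves open the exact power of NU theories, and whether another tractable fragment can do more. It also does not cover the quasi-acyclic theories needed by their outlier algorithm, since their translation turns recursion into cycles.

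As an illustration, take a bank that trusts an account if it is certified or if two trusted accounts jointly vouch for it. This definition involves a join and a non-linear recursion, and evaluating it is P-complete (Cook, 1974). It seems out of reach of rules with a single premise. Nevertheless, a non-recursive set of NU defaults expresses it.

We prove three results. All concern Boolean queries and skeptical entailment of a literal, with databases completed and encoded as in Section 2.4.

- NU theories express exactly the LFP queries, and so do acyclic NU theories (Corollary 4.6).
- Consider any disjunction-free fragment defined by the numbers and signs of the literals in the parts of a default. Either it lies within one of thirteen listed fragments, is tractable and expresses only NU queries, or it captures co-NP over ordered databases. Over unordered databases the two cases are separated without complexity assumptions (Theorem 6.2).
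- Over quasi-acyclic NU theories, strong outliers express exactly LFP and general outliers exactly NP (Theorem 7.2).

The complexity of individual disjunction-free fragments was studied by Kautz and Selman (1991), Stillman (1990), Rintanen (1998) and Ben-Eliyahu-Zohary (2002). Chapdelaine et al. (2007) and Beyersdorff et al. (2012) classified default logic by the relations or connectives allowed in formulae, which does not isolate classes such as NU. Our notion of fragment is modeled on the rule arities that Truszczyński (2011) used for disjunctive programs without classical negation. As for expressiveness, full default logic reaches the second level of the polynomial hierarchy (Cadoli et al., 1997), and skeptical reasoning with stable models captures co-NP (Schlipf, 1995).

The rest of the paper has the following structure. Section 2 gives the definitions and lists the thirteen fragments. Section 3 expresses LFP by NU theories. Sections 4 and 5 treat the tractable and the intractable side, and Section 6 shows that no fragment is left out. Section 7 turns to outlier detection. Sections 8 and 9 contain a discussion and closing remarks.

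## 2. Preliminaries

### 2.1. Queries and complexity

A *database* is a finite nonempty domain $U$ with relations over a fixed schema. It is *ordered* if it has relations *First*, *Succ* and *Last* describing a linear order of $U$. A *query* is an isomorphism-invariant Boolean property of databases. The class $\mathrm{D^P}$ consists of the intersections of an NP and a co-NP problem.

LFP is first-order logic with least fixed points of positive formulae. It can be evaluated in polynomial time, it defines greatest fixed points as well, and it is closed under first-order interpretations (Ebbinghaus and Flum, 1995). We use the following known results.

- **(Q1)** A query is in NP iff it is defined by a sentence $\exists V_1\ldots\exists V_k\,\theta$ with $\theta$ first-order (Fagin, 1974).
- **(Q2)** Over ordered databases, LFP defines exactly the queries in P (Immerman, 1986; Vardi, 1982).
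- **(Q3)** Over all databases, every LFP sentence is equivalent to one of the form
$$\exists Y\,\big(\exists \mathbf z\,Y(\mathbf z)\wedge\forall \mathbf x\,(Y(\mathbf x)\to\psi(Y,\mathbf x))\big),$$
with $\psi$ first-order and positive in $Y$. This sentence says that the greatest fixed point of $\psi$ is nonempty (Immerman, 1986; see Theorems 12 and 13 of Galliani and Hella, 2013).
- **(Q4)** For every LFP sentence there is a $k$ such that the sentence does not distinguish databases that are equivalent in the $k$-pebble game (Ebbinghaus and Flum, 1995).

### 2.2. Reiter's default logic

A *disjunction-free* default $\delta$ has the form $\mathit{pre}(\delta):\mathit{just}(\delta)/\mathit{concl}(\delta)$. Its prerequisite, justification and consequent are conjunctions of literals, which we treat as sets. The first two may be empty, meaning *true*. A *theory* $(D,W)$ consists of a finite set $D$ of such defaults and a finite consistent set $W$ of literals, the *facts*. We identify $\neg\neg x$ with $x$.

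A set $E$ of literals *blocks* $\delta$ if $\mathit{just}(\delta)$ is inconsistent or contains the complement of a member of $E$. The default is *applied* in $E$ if it is not blocked and $\mathit{pre}(\delta)\subseteq E$. The *closure* of $W$ under a set of defaults is obtained by repeatedly adding the consequents of those whose prerequisites are present.

As usual, we identify an extension with its set of literals. Thus $E$ is an *extension* iff it is consistent and equals the closure of $W$ under the defaults it does not block. We write $(D,W)\models\ell$ if every extension contains the literal $\ell$. This holds vacuously if there is no extension.

A default is *normal* if its justification equals its consequent. Normal theories always have an extension. We abbreviate $x:m/m$ by $x\rightsquigarrow m$, and $:m/m$ by $\rightsquigarrow m$. A theory is *NU* if all its defaults have one of these two forms, with $x$ a letter and $m$ a literal. Its *dependency graph* has an arc from $x$ to the letter of $m$ for each default $x\rightsquigarrow m$.

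### 2.3. Fragments

Write a default as
$$\frac{\alpha:\beta\wedge\nu}{\nu\wedge\gamma},$$
where $\alpha,\beta,\nu,\gamma$ are lists of literals and letters may be repeated. Its *shape* is the commutative monomial with a factor $a$, $b$, $n$ or $c$ for each positive literal of $\alpha$, $\beta$, $\nu$ or $\gamma$, respectively, and a factor $\bar a$, $\bar b$, $\bar n$ or $\bar c$ for each negative one. For instance, $p:q\wedge\neg r/q$ has shape $a\bar bn$. Every shape contains at least one of $n,\bar n,c,\bar c$.

**Definition 2.1 (Fragment).** A *fragment* is a set $\mathcal F$ of shapes that contains every shape dividing one of its members. An *$\mathcal F$-theory* is one whose defaults can all be written with shapes in $\mathcal F$. The *dual* of $\mathcal F$ is obtained by exchanging barred and unbarred symbols. A fragment is *semi-normal* if neither $c$ nor $\bar c$ occurs in it.

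NU is the fragment generated by $an$ and $a\bar n$. Shapes made only of $c$ and $\bar c$ are called *unconditional*, and all others *conditional*.

Table 1 lists eight fragments. Together with their duals they form the *thirteen fragments*, none of which contains another.

**Table 1.** A star stands for any exponent. Each fragment also contains the shapes dividing those listed, and all unconditional shapes.

| Fragment | Shapes | Self-dual | Tractability |
|---|---|---|---|
| $\mathcal F_1$ | $a^*\bar a^*c^*\bar c^*$ | yes | Lemma 4.1 |
| $\mathcal F_2$ | $a^*\bar a^*b^*n^*c^*,\ \bar a^*c^*\bar c^*$ | no | Lemma 4.1 |
| $\mathcal F_3$ | $a^*b^*n^*,\ \bar a^*\bar b^*\bar n^*$ | yes | Lemma 4.2 |
| $\mathcal F_4$ | $a^*b^*n^*,\ bc^*,\ nc^*,\ \bar n$ | no | Lemma 4.2 |
| $\mathcal F_5$ | $n^*c^*,\ ac^*,\ bc^*,\ \bar n$ | no | Lemma 4.2 |
| $\mathcal F_6$ | $an,\ bn,\ nn,\ ac^*,\ bc^*,\ nc^*,\ \bar n$ | no | Lemma 4.3 |
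| $\mathcal F_7$ | $an,\ nn,\ ac^*,\ nc^*,\ a\bar n$ | no | Lemma 4.3 |
| $\mathcal F_8$ | $n\bar n$ | yes | Lemma 4.4 |

### 2.4. Default theories as queries

Following Angiulli et al. (2011), databases are *completed*: each relation $R$ comes with a predicate $\overline R$ for its complement. The set $W_{db}$ contains $R(\mathbf u)$ and $\neg\overline R(\mathbf u)$ for each tuple $\mathbf u$ in $R$. It contains $\overline R(\mathbf u)$ and $\neg R(\mathbf u)$ for each other tuple.

**Definition 2.2 (Query form).** A *query form* is a triple $(D,W_0,\ell)$. Here $D$ is a finite set of defaults, $W_0$ is a finite set of literals on non-database predicates in which no predicate has both signs, and $\ell$ is a literal without arguments. All arguments in $D$ and $W_0$ are variables, to be instantiated in all ways over $U$. The form expresses the query that is true on $db$ iff $(D,W_0\cup W_{db})\models\ell$.

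A fragment *expresses* a query if some form with defaults from that fragment does. An NU form is *acyclic* if all its ground dependency graphs are acyclic. It is *quasi-acyclic* if their strongly connected components have size bounded by a constant.

Angiulli et al. take $W_0=\emptyset$ and $\ell$ positive, and keep only the positive literals of $W_{db}$. Our convention treats dual fragments alike, since flipping all signs and exchanging $R$ with $\overline R$ maps $W_{db}$ to itself. Theorem 3.3 and Corollary 4.6 hold under either convention.

### 2.5. Outliers

**Definition 2.3** (Angiulli et al., 2008, 2011)**.** Let $L$ and $S$ be disjoint subsets of $W$, with $S\neq\emptyset$. Then $L$ is an *outlier* with *witness* $S$ in $(D,W)$ if

1. $(D,W\setminus S)\models\neg s$ for every $s\in S$, and
2. $(D,W\setminus(S\cup L))\not\models\neg s$ for some $s\in S$.

The outlier and the witness are *strong* if condition 2 holds for every $s\in S$.

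*Outlier-Witness Recognition* asks whether a given pair $L,S$ satisfies the definition. *Outlier Recognition* asks whether a given $L$ has a witness.

## 3. The expressive power of acyclic NU theories

In this section we express every LFP query by an acyclic NU form. We first put queries in a clausal format that will serve again in Section 5.

### 3.1. CNF schemes

**Definition 3.1 (CNF scheme).** A *CNF scheme* has finitely many *clause predicates*, finitely many *Boolean predicates*, which include the relations of the schema, and finitely many *incidences*. An incidence is a pair $(C,t)$ of an atom on a clause predicate and a literal on a Boolean predicate. Their arguments are variables, possibly repeated.

Over a domain $U$ the scheme yields a CNF $\Phi_U$ on the ground Boolean atoms. Each ground clause atom $C$ stands for the disjunction of all $t$ such that $(C,t)$ is an instance of an incidence. Atoms on database relations are *inputs*. The scheme *defines* the query that is true on $db$ iff $\Phi_U$ has a model giving the inputs their values in $db$.

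For example, the incidence $(C(x),V(x,y))$ puts $\bigvee_{y\in U}V(x,y)$ into the clause $C(x)$. The second part of the next lemma adapts Grädel's (1992) description of P by second-order Horn logic.

**Lemma 3.2.**

1. *Every NP query is defined by a CNF scheme.*
2. *Every LFP query is defined by a CNF scheme of the following kind. One clause $C_0$, without arguments, consists of a single non-input atom. Every other clause predicate has exactly one incidence with a negated non-input atom. That incidence has the form $(C(\mathbf x),\neg V(\mathbf v))$, where the variables $\mathbf x$ are distinct and include $\mathbf v$.*

**Proof.** Let $\theta$ be first-order and in negation normal form. We may assume that each equality involves two distinct variables. For each subformula $\eta$, take a Boolean predicate $T_\eta$ on its free variables $\mathbf x$, and the following clauses.

| $\eta$ | Clauses |
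|---|---|
| a relational literal $t$ | $\neg T_\eta\vee t$ |
| $\eta_1\vee\eta_2$ | $\neg T_\eta\vee T_{\eta_1}\vee T_{\eta_2}$ |
| $\eta_1\wedge\eta_2$ | $\neg T_\eta\vee T_{\eta_1}$ and $\neg T_\eta\vee T_{\eta_2}$ |
| $\exists y\,\eta_1$ | $\neg T_\eta\vee\bigvee_y T_{\eta_1}$, one for each $\mathbf x$ |
| $\forall y\,\eta_1$ | $\neg T_\eta\vee T_{\eta_1}$, one for each $\mathbf x,y$ |
| $x\ne y$ | $\neg T_\eta(x,x)$ |
| $x=y$ | $C(x,y)$, with incidences $(C(x,y),\neg T_\eta(x,y))$ and $(C(x,x),T_\eta(x,x))$ |

By induction, in any model of these clauses $T_\eta$ holds only of tuples satisfying $\eta$. Conversely, the clauses are satisfied when each $T_\eta$ holds of exactly those tuples.

For part 1, use the sentence $\theta$ of (Q1) and add the unit clause $T_\theta$. For part 2, use the formulae $\chi=\exists\mathbf z\,Y(\mathbf z)$ and $\psi$ of (Q3), and add $C_0=T_\chi$ and the clauses $\neg Y(\mathbf x)\vee T_\psi$. Since $Y$ is positive in $\chi$ and $\psi$, the scheme has the required form. ∎

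### 3.2. From fixed points to defaults

**Theorem 3.3.** *Every LFP query is expressed by an acyclic NU form $(D,\emptyset,g)$, where $g$ is a letter.*

**Proof.** Apply Lemma 3.2(2) to the complement of the query. For a clause $C\ne C_0$, let $\neg u_C$ be its negated non-input atom. Call the remaining literals of $C$, and the literal of $C_0$, *side literals*. With each side literal $t$ associate a letter $[t]$: it is $\overline R(\mathbf u)$ if $t$ is a negated input $\neg R(\mathbf u)$, and $t$ itself otherwise.

Clause atoms are used as letters too. Let $D$ consist of

- $\rightsquigarrow v$ and $\rightsquigarrow\neg v$, for each non-input Boolean atom $v$;
- $\rightsquigarrow C_0$, and $u_C\rightsquigarrow C$ for each clause $C\neq C_0$;
- $[t]\rightsquigarrow\neg C$, for each clause $C$ and each side literal $t$ of $C$;
- $C\rightsquigarrow g$, for each clause $C$.

These are the instances of finitely many NU defaults with variables. Every arc of the dependency graph goes from a Boolean or database atom to a clause, or from a clause to $g$. So the form is acyclic.

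**Claim.** *Let $I$ be a set of atoms on the predicates $R$ and $\overline R$, given as facts, possibly with negations of other such atoms. Some extension omits $g$ iff $\Phi_U$ can be satisfied when an input literal $t$ counts as true exactly if $[t]\in I$.*

(Only If part) Let $E$ be an extension omitting $g$, and make $v$ true iff $v\in E$. No default concludes $\neg g$, so $E$ contains no clause letter. If $C=C_0$ or $u_C\in E$, the default for $C$ must therefore be blocked, and $\neg C\in E$. Then $[t]\in E$ for a side literal $t$ of $C$. Hence every clause is satisfied.

(If part) Let $E$ consist of the facts, the literals of a satisfying assignment to the non-input atoms, and $\neg C$ for each clause with a true side literal. For such a clause the default concluding $C$ is blocked. Any other clause differs from $C_0$ and has $u_C$ false. Thus no clause letter is derived, and $E$ is an extension omitting $g$.

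Applied to $W_{db}$, the claim shows that $g$ is entailed iff the complement of the query is false. ∎

As an example, return to the bank. Let $\mathit{Vouch}(x,y,z)$ say that $y$ and $z$ jointly vouch for $x$, let *Cert* contain the certified accounts, and ask whether some account in *Ask* is trusted. The following defaults answer this query:
$$\begin{array}{l}
\rightsquigarrow Y(x),\qquad \rightsquigarrow\neg Y(x),\\
Y(x)\rightsquigarrow A(x),\qquad \overline{\mathit{Cert}}(x)\rightsquigarrow\neg A(x),\\
Y(x)\rightsquigarrow B(x,y,z),\qquad \overline{\mathit{Vouch}}(x,y,z)\rightsquigarrow\neg B(x,y,z),\\
Y(y)\rightsquigarrow\neg B(x,y,z),\qquad Y(z)\rightsquigarrow\neg B(x,y,z),\\
\rightsquigarrow C(x),\qquad \overline{\mathit{Ask}}(x)\rightsquigarrow\neg C(x),\qquad Y(x)\rightsquigarrow\neg C(x),\\
A(x)\rightsquigarrow g,\qquad B(x,y,z)\rightsquigarrow g,\qquad C(x)\rightsquigarrow g.
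\end{array}$$
An extension guesses a set $Y$. It can omit $g$ exactly when the complement of $Y$ contains the certified accounts, is closed under vouching and misses *Ask*. The recursion comes entirely from quantifying over extensions.

## 4. The tractable side

This section shows that the thirteen fragments stay within LFP. We view a theory as a finite structure whose elements are its letters and defaults, with relations recording where each literal occurs. Each procedure below is built from a fixed number of first-order definitions and fixed points of positive operators, possibly nested and with parameters. It is therefore an LFP formula.

Consequents of unconditional defaults can be moved into $W$. If this makes $W$ inconsistent, there is no extension. We may thus assume that all defaults are conditional. For a set $E$ of literals, $P$ denotes the set of letters occurring positively in $E$, and $N$ the set of those occurring negatively. The sets $W^+$ and $W^-$ are defined in the same way from $W$.

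**Lemma 4.1.** *Entailment is LFP-definable for $\mathcal F_1$ and $\mathcal F_2$.*

**Proof.** Let $E_0$ be the closure of $W$ under the defaults with empty justification. Let $E_1$ be its closure under the defaults not blocked by $E_0$.

In $\mathcal F_1$ nothing is ever blocked. In $\mathcal F_2$ only negative literals can block, and they are concluded only by defaults with empty justification and negative prerequisites. So in both cases $E_1$ and every extension block the same defaults as $E_0$. Hence $E_1$ is the only extension if it is consistent, and otherwise there is none. ∎

The argument for $\mathcal F_3$ below is the standard one for signed logic programs (Kunen, 1989; Turner, 1994). In $\mathcal F_4$ and $\mathcal F_5$ we must also deal with defaults that derive contradictions.

**Lemma 4.2.** *Entailment is LFP-definable for $\mathcal F_3$, $\mathcal F_4$ and $\mathcal F_5$.*

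**Proof.** In these fragments all literals of a default have the same sign. Let $\mathrm{Pos}(N)$ be the closure of $W^+$ under the positive defaults whose justification has no letter in $N$. Define $\mathrm{Neg}(P)$ dually, as a set of letters. Both operators are antitone, so $\Theta=\mathrm{Pos}\circ\mathrm{Neg}$ is monotone. The extensions are the pairs $(P,\mathrm{Neg}(P))$ such that
$$\Theta(P)=P\quad\text{and}\quad P\cap\mathrm{Neg}(P)=\emptyset.\tag{1}$$

(Fragment $\mathcal F_3$) Here the first condition of (1) implies the second. Indeed, suppose $x$ lies in both sets. One of $x$ and $\neg x$ is not a fact, so it is concluded by an unblocked default that has it in its justification. This is impossible.

Every fixed point of $\Theta$ thus gives an extension. So $x$ is entailed iff it lies in the least fixed point, and $\neg x$ is entailed iff $x\in\mathrm{Neg}(P)$ for the greatest fixed point $P$.

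In the other two fragments, $\mathrm{Neg}(P)=W^-\cup(K\setminus P)$, where $K$ is the set of letters $x$ having a default $\rightsquigarrow\neg x$.

(Fragment $\mathcal F_4$) A positive default either has its consequent contained in its justification, or has the form $:u/\gamma$ with $u$ a letter. Let $Z$ be the least set that includes $W^-$ and contains $u$ whenever it meets the consequent of a default $:u/\gamma$.

Every extension has $Z\subseteq N$, by induction: if $\gamma$ meets $N$, then $:u/\gamma$ must be blocked. So there is no extension unless $Z\cap W^+=\emptyset$ and $Z\subseteq W^-\cup K$. Assume both conditions, and replace $W^-$ by $Z$. Extensions of either theory have $P\cap Z=\emptyset$, and the two operators $\mathrm{Neg}$ agree on such $P$. Hence the extensions are unchanged.

In the new theory, every positive default concluding a letter of $Z$ has a letter of $Z$ in its justification, and is blocked. So every fixed point of $\Theta$ avoids $Z$ and satisfies (1). We conclude as for $\mathcal F_3$.

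(Fragment $\mathcal F_5$) Call a positive default *self-supporting* if it has no prerequisite and its justification is contained in its consequent. Any other positive default has the form $u:/\gamma$ or $:u/\gamma$, and we call $u$ its *premise*. By (1), extensions correspond to the fixed points of $\Theta$ that avoid $W^-$.

Let $\Theta_X$ be $\Theta$ with $W^+\cup X$ in place of $W^+$, and let $P_X$ be its least fixed point. The *candidates* are $P_\emptyset$ and the sets $P_{\mathit{concl}(\delta)}$ for positive defaults $\delta$. We show that if some extension omits $\ell$, then some candidate gives an extension omitting $\ell$. It then suffices to test all candidates.

Let $P$ give an extension omitting $\ell$. Then $P_\emptyset\subseteq P$ gives an extension too. If the latter contains $\ell$, then $\ell=\neg g$ for some $g\in P\setminus P_\emptyset$.

For $x\in P\setminus P_\emptyset$, let $\delta_x$ be a default that first produces $x$ in the computation of $P=\mathrm{Pos}(\mathrm{Neg}(P))$. If $\delta_x$ is not self-supporting, its premise $x'$ also lies in $P\setminus P_\emptyset$. For a prerequisite this is immediate. For a justification it follows from $x'\in\mathrm{Neg}(P_\emptyset)\setminus\mathrm{Neg}(P)$.

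Follow the sequence $g,g',g'',\ldots$ until it reaches a self-supporting default $\delta$ or closes a cycle. A prerequisite is produced before its consequent, so a cycle uses some default of the form $:u/\gamma$. In that case let $\delta$ be such a default.

Put $X=\mathit{concl}(\delta)$. Since $X\subseteq P$, we have $P_X\subseteq P$. So $P_X$ avoids $W^-$, and hence avoids $\mathrm{Neg}(P_X)$. Any default $u:/\gamma$ or $:u/\gamma$ with $u\in P_X$ therefore has $\gamma\subseteq P_X$. Going backwards along the sequence, and around the cycle if there is one, we find that all its letters lie in $P_X$. In particular, $g\in P_X$ and $\mathit{just}(\delta)\subseteq P_X$.

Thus $\delta$ is unblocked and has no prerequisite, and so $\Theta(P_X)=\Theta_X(P_X)=P_X$. This candidate gives an extension omitting $\neg g$. ∎

The next lemma covers NU. Its procedure generalizes the idea of Kautz and Selman's algorithm, which shrinks a set of positive literals until it yields an extension.

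**Lemma 4.3.** *Entailment is LFP-definable for $\mathcal F_6$ and $\mathcal F_7$.*

**Proof.** Negative literals are concluded only by defaults $\rightsquigarrow\neg x$ and, in $\mathcal F_7$, $u\rightsquigarrow\neg x$. All other defaults are positive. Let $\kappa(P)$ consist of $W^-$ and the letters $x$ having such a default with its prerequisite, if any, in $P$. Let $K$ be the value of $\kappa$ on the set of all letters. Let $\Gamma(P)$ be the closure of $W^+$ under the positive defaults $\delta$ with $\mathit{just}(\delta)\cap K\subseteq P$.

Every extension has $N=\kappa(P)\setminus P$. We claim that a pair $(P,N)$ of this form is an extension iff

- **(a)** $W^+\subseteq P$, $P\cap W^-=\emptyset$, and $P$ is closed under the positive defaults not blocked by $N$; and
- **(b)** $P\subseteq\Gamma(P)$.

If both hold, then $\mathrm{Pos}(N)\subseteq P\subseteq\Gamma(P)\subseteq\mathrm{Pos}(N)$, where the last inclusion uses $N\subseteq K\setminus P$. So the positive part of the closure is $P$, and its negative part is then $N$. Conversely, an extension satisfies (a). It satisfies (b) because each applied positive default has $\mathit{just}(\delta)\cap K\subseteq P$. In $\mathcal F_6$ this holds since $N=K\setminus P$, and in $\mathcal F_7$ since $\mathit{just}(\delta)\subseteq\mathit{concl}(\delta)$.

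Now read a letter $x$ as the statement $x\in P$. Let $d(x)$ be the statement $x\in P\cup\kappa(P)$, which is *true* or a disjunction of letters. Let $\hat u$ be $u$ if $u\in K$, and *true* otherwise. Split each default with several literals in $\gamma$ into one default per literal. The closure requirement in (a) then takes the following form.

| Default | Conditions on $P$ |
|---|---|
| $\rightsquigarrow x$ | $d(x)$ |
| $u\rightsquigarrow x$ | $u\to d(x)$ |
| $:x\wedge y/x\wedge y$ | $x\to d(y),\quad y\to d(x),\quad d(x)\vee d(y)$ |
| $u:/q$ | $u\to q$ |
| $:x/x\wedge q$ | $d(x),\quad x\to q$ |
| $:u\wedge x/x$ (in $\mathcal F_6$) | $\hat u\to d(x)$ |
| $:u/q$ (in $\mathcal F_6$) | $\hat u\to q$ |

Each condition is either monotone in $P$ or an implication from one letter to a monotone statement.

Given a set $Y$ of letters, map $P$ to the set of all $u\in\Gamma(P)\setminus(Y\cup W^-)$ such that $P$ satisfies the right-hand side of every implication from $u$. This operator is monotone. Let $M_Y$ be its greatest fixed point.

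If an extension has $P\cap Y=\emptyset$, then $P$ is contained in its image, so $P\subseteq M_Y$. Moreover, $M_Y$ avoids $Y\cup W^-$ and satisfies (b) and all the implications from letters. The remaining conditions, including $W^+\subseteq P$, are monotone. Hence an extension with $P\cap Y=\emptyset$ exists iff $M_Y$ satisfies them, and then $M_Y$ gives the one with the greatest $P$.

Taking $Y=\{g\}$ decides whether some extension omits a letter $g$. An extension omits $\neg g$ iff $g\in P$ or $g\notin\kappa(P)$. The first possibility is tested with $M_\emptyset$. The second requires $g\notin\kappa(\emptyset)$, and is tested by taking as $Y$ the prerequisites of the defaults concluding $\neg g$. ∎

**Lemma 4.4.** *Entailment is LFP-definable for $\mathcal F_8$.*

**Proof.** The defaults are normal and have no prerequisites. So defaults whose consequents are jointly consistent with $W$ are applied together in some extension. Delete each default whose consequent is not consistent with $W$. By symmetry, let the literal to be tested be a letter $g\notin W$.

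If $\neg g$ is a fact or occurs in a remaining consequent, then $g$ is not entailed. Otherwise no extension contains $\neg g$, and $g$ is entailed if $\rightsquigarrow g$ is present. In the remaining case, let $Q$ be the set of letters $q$ such that $g\wedge\neg q$ is a remaining consequent. An extension omits $g$ iff it includes $Q$.

No letter of $Q$ is a fact. So for such an extension to exist, each $q\in Q$ needs a remaining default concluding $q$ alone, or $q\wedge\neg r$ with $r\notin Q$. This is also sufficient, since these consequents are jointly consistent with $W$. ∎

**Theorem 4.5.** *For each of the thirteen fragments, entailment is in P and every expressible query is in LFP.*

**Proof.** By the four lemmas and duality, entailment is LFP-definable, and hence in P. For a fixed query form, a ground letter is a predicate with a tuple over $U$, and a ground default is a member of $D$ with a tuple over $U$. Occurrences of literals in defaults are given by equalities between coordinates, and the facts are first-order definable from the database. So the ground theory is first-order interpretable in the database, and LFP is closed under such interpretations. (One-element databases can be handled separately in first-order logic.) ∎

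Since NU is contained in $\mathcal F_7$, Theorems 3.3 and 4.5 and (Q2) give its exact power.

**Corollary 4.6.** *NU forms, quasi-acyclic NU forms and acyclic NU forms each express exactly the LFP queries. Over ordered databases they express exactly the queries in P.*

## 5. The intractable side

This section gives three ways to encode satisfiability. For a CNF $\Phi$, take a letter $[t]$ for each literal $t$ on its variables. For a partial assignment $\rho$, let $W_\rho$ contain $[t]$ and $\neg[\neg t]$ for each $t$ that $\rho$ makes true.

We say that $\mathcal F$ *simulates CNF* if from $\Phi$ one can compute in polynomial time an $\mathcal F$-theory $(D_\Phi,W_\Phi)$ and a literal $\ell$ such that, for every $\rho$,
$$(D_\Phi,W_\Phi\cup W_\rho)\not\models\ell\iff\Phi\text{ has a model extending }\rho.\tag{2}$$
We require the letters $[t]$, those of $W_\Phi$ and that of $\ell$ to be distinct. The property passes to the dual fragment, by flipping all signs and exchanging $[t]$ with $[\neg t]$.

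A simulation is *local* if $W_\Phi$ and $\ell$ are fixed, and $D_\Phi$ consists of a fixed group of defaults for each variable, each clause, and each occurrence of a literal in a clause. **A fragment with a local simulation expresses every co-NP query.** Indeed, take a CNF scheme for the complement of the query, by Lemma 3.2(1). Name the letters $[R(\mathbf u)]$ and $[\neg R(\mathbf u)]$ as $R(\mathbf u)$ and $\overline R(\mathbf u)$. Then $D_{\Phi_U}$ is the instantiation of a fixed set of defaults, and $W_{db}=W_\rho$ for the assignment $\rho$ of the inputs.

### 5.1. Negation as failure

The first encoding is the familiar one from stable models (cf. Marek and Truszczyński, 1991).

**Lemma 5.1.** *A fragment has a local simulation if it includes one of the sets*
$$\{\bar bn\},\quad\{\bar bc\},\quad\{\bar nc\},\quad\{\bar n,\bar ac\},\quad\{a\bar n,bn\},\quad\{a\bar n,bc\}.$$

**Proof.** In the six cases, render a rule $y\leftarrow\mathit{not}\ x$ respectively by
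$$\frac{:\neg x\wedge y}{y},\quad \frac{:\neg x}{y},\quad \frac{:\neg x}{\neg x\wedge y},\quad \Big\{{\rightsquigarrow}\neg x,\ \frac{\neg x:}{y}\Big\},\quad \Big\{x\rightsquigarrow\neg x',\ \frac{:x'\wedge y}{y}\Big\},\quad \Big\{x\rightsquigarrow\neg x',\ \frac{:x'}{y}\Big\},$$
where $x'$ is a new letter. Let $W_\Phi=\emptyset$ and $\ell=g$. Let $D_\Phi$ render the rules
$$[t]\leftarrow\mathit{not}\ [\neg t],\qquad C\leftarrow\mathit{not}\ [\neg t]\quad(t\in C),\qquad g\leftarrow\mathit{not}\ C,$$
for all literals $t$ and clauses $C$. For each rule $y\leftarrow\mathit{not}\ x$ and each extension $E$:

1. if the default of this rule that concludes $y$ is applied, then $x\notin E$;
2. if $x\notin E$ and $\neg y$ is not a fact, then $y\in E$.

To see this, note that $\neg y$ is never concluded in the first and fifth cases, that $\neg x\in E$ iff $x\notin E$ in the fourth, and that $\neg x'\in E$ iff $x\in E$ in the last two.

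(Only If part) Let $E$ omit $g$. By property 2, $E$ contains all clause letters. By property 1, every clause meets $T=\{t:[\neg t]\notin E\}$. If $\rho$ makes $t$ false, then $[\neg t]$ is a fact, so $t\notin T$. If $\rho$ leaves $t$ unassigned, property 2 shows that $t$ and $\neg t$ are not both in $T$. Hence $T$ and $\rho$ extend to a model of $\Phi$.

(If part) Given a model extending $\rho$, let $P$ consist of the clause letters and the letters $[t]$ with $t$ true. Add the negative facts. In the third and fourth cases add $\neg[t]$ for each false $t$, and in the last two add $\neg x'$ for each $x\in P$. A rule then concludes $y$ iff $x\notin P$, and the heads of these rules form exactly $P$. The resulting set is an extension omitting $g$. ∎

### 5.2. Links and forks

Call $a,b,n$ and their barred versions *premise symbols*. Call $n,c$ and their barred versions *conclusion symbols*. A *link* is a product of one premise symbol and one conclusion symbol. A *fork* is a product of two unbarred premise symbols and one conclusion symbol.

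A link or fork is *unchecked* if its conclusion symbol is $c$ or $\bar c$. A shape is *positive* if no symbol in it is barred, *negative* if all are, and *mixed* otherwise. The link $n\bar n$ can be read in either direction.

We write $x\Rightarrow m$ and $x,y\Rightarrow m$ for defaults of these shapes, with premises $x,y$ and conclusion $m$, which are literals on distinct letters. For example, the positive links $an$, $bn$, $nn$, $ac$, $bc$, $nc$ give
$$\frac{x:m}{m},\quad\frac{:x\wedge m}{m},\quad\frac{:x\wedge m}{x\wedge m},\quad\frac{x:}{m},\quad\frac{:x}{m},\quad\frac{:x}{x\wedge m}.$$
All these defaults behave alike in a consistent set $E$ that *decides* the premises, that is, contains each premise or its complement. The default is applied iff its premises are in $E$ and, unless it is unchecked, $\neg m\notin E$. It concludes $m$ and possibly some of its premises.

**Lemma 5.2.** *A fragment containing $n$ and $\bar n$ has a local simulation if it also contains one of the following:*

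1. *$a\bar n$ and a link with a barred premise symbol;*
2. *$a\bar n$ and a fork;*
3. *$n\bar n$ and a positive link;*
4. *an unchecked positive link and a negative link.*

**Proof.** Take $\rightsquigarrow[t]$ and $\rightsquigarrow\neg[t]$ for every literal $t$. Take a letter $C$ for each clause, a letter $V$ for each variable $v$, and the defaults below. The signs determine which of the available shapes each $\Rightarrow$ stands for.

| Case | $\ell$ | For each clause $C$ and $t\in C$ | For each variable $v$ and $t\in\{v,\neg v\}$ |
|---|---|---|---|
| 1 | $\neg g$ | $[t]\Rightarrow\neg C,\ \ \rightsquigarrow C,\ \ C\Rightarrow\neg g$ | $\neg[t]\Rightarrow\neg V,\ \ \rightsquigarrow V,\ \ V\Rightarrow\neg g$ |
| 2 | $\neg g$ | as in case 1 | $[v],[\neg v]\Rightarrow\neg g$ |
| 3 | $g$ | $[t]\Rightarrow C,\ \ \rightsquigarrow\neg C,\ \ \neg C\Rightarrow g$ | $\neg[t]\Rightarrow V,\ \ \rightsquigarrow\neg V,\ \ \neg V\Rightarrow g$ |
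| 4 | $\neg g$ | $[t]\Rightarrow C,\ \ \rightsquigarrow\neg C,\ \ \neg C\Rightarrow\neg g$ | $\neg[t]\Rightarrow\neg V,\ \ \rightsquigarrow V,\ \ V\Rightarrow f$ |

Let $W_\Phi=\{\neg f\}$ in case 4, and $W_\Phi=\emptyset$ otherwise.

In cases 1 and 2, the given link or fork may have a positive conclusion where the last column needs a negative literal $m$. We then let it conclude a new letter $V'$, and add $V'\rightsquigarrow m$. As $\neg V'$ is never derived, the two defaults together behave as required.

Apart from the fork, each entry of the table has the form
$$x\Rightarrow m\ \ (x\in X),\qquad\rightsquigarrow\neg m,\qquad\neg m\Rightarrow z,$$
where $z$ is $\ell$, or $z$ is $f$ and the last link is unchecked. Every extension decides the letters $[t]$ and the literals $m$. No extension contains $\neg\ell$.

(Only If part) Let $E$ omit $\ell$. For each entry, $\neg m\in E$ would give $\ell\in E$ or $f\in E$, and both are impossible. So $m\in E$. Only the links $x\Rightarrow m$ conclude $m$, hence $E$ meets $X$. In case 2, moreover, $E$ cannot contain both $[v]$ and $[\neg v]$.

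Therefore $\{t:[t]\in E\}$ meets every clause and contains no complementary pair. It contains the literals made true by $\rho$, so it extends to the required model.

(If part) Given a model extending $\rho$, let $E$ consist of $W_\Phi$, the letters $[t]$ with $t$ true, the literals $\neg[t]$ with $t$ false, and the literal $m$ of each entry of the displayed form. In case 1 add the letters $V'$, if they are used. Each $m$ is derived, each $\rightsquigarrow\neg m$ is blocked, and neither a link from $\neg m$ nor a fork is applied. So $E$ is an extension omitting $\ell$. ∎

### 5.3. Paths with forbidden pairs

The last encoding uses the path problem of Gabow et al. (1976). A *path instance* has a digraph with distinct vertices $s$ and $g$, a set of *input letters* that are not vertices, and a set of *forbidden pairs*. A pair consists of two distinct vertices, or of a vertex and an input letter.

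Let $W$ be a consistent set of literals on input letters. A vertex is *excluded* if it is paired with a letter of $W^+$. A path is *admissible* if it contains no excluded vertex and no forbidden pair.

**Lemma 5.3.** *Let $\mathcal F$ contain $n$ and $\bar n$, and also*

- **(A)** *one of $an$, $bn$, $aac$; and*
- **(B)** *an unchecked positive fork, or a positive fork together with $ac$.*

*Then $\mathcal F$ simulates CNF, expresses every co-NP query over ordered databases, and expresses a query over unordered databases that is not in LFP.*

**Proof.** Translate a path instance into an $\mathcal F$-theory as follows.

- The facts are $W$, $s$ and $\neg f$.
- Each vertex or input letter $x$ has the default $\rightsquigarrow\neg x$.
- Each arc $(x,y)$ has, according to (A), the default $x\rightsquigarrow y$, or $:x\wedge y/y$, or $x\wedge e:/y$. In the last case $e$ is a new letter with defaults $\rightsquigarrow e$ and $\rightsquigarrow\neg e$.
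- Each forbidden pair $\{x,y\}$ has, according to (B), an unchecked fork $x,y\Rightarrow f$, or a fork $x,y\Rightarrow h$ together with $h:/f$.

**Claim.** *If the non-excluded vertices induce an acyclic graph, then some extension omits $\neg g$ iff there is an admissible path from $s$ to $g$.*

(Only If part) Let $E$ omit $\neg g$. It decides all vertices and input letters, so $g\in E$. No fork is applied, since $f\notin E$. As $\neg h$ is never derived, $E$ includes no forbidden pair. Each vertex of $E$ other than $s$ is concluded by the default of an arc whose tail is in $E$. By acyclicity, tracing these arcs back from $g$ reaches $s$ along an admissible path.

(If part) Take the facts, the vertices of the path, and the negations of all other vertices and of the input letters outside $W^+$. If the letters $e$ are used, add $e$ for the arcs of the path and $\neg e$ for the others. The vertices of the path are derived in turn, no other vertex is derived, and no fork is applied. This is an extension containing $g$, and the claim is proved.

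(Simulation) Given $\Phi$, take vertices $\mathit{in}_C$, $\mathit{out}_C$ and $p_{C,t}$ for all clauses $C$ and literals $t$. Add arcs $\mathit{in}_C\to p_{C,t}\to\mathit{out}_C$ for $t\in C$. List the clauses as $C_1,\ldots,C_m$, and chain them by arcs
$$s\to\mathit{in}_{C_1},\qquad\mathit{out}_{C_i}\to\mathit{in}_{C_{i+1}},\qquad\mathit{out}_{C_m}\to g.$$
The input letters are the $[t]$. The forbidden pairs are all $\{p_{C,t},p_{C',\neg t}\}$ and $\{p_{C,t},[\neg t]\}$. For $W=W_\rho$, an admissible path selects one literal from each clause, consistently with each other and with $\rho$. This gives (2) with $\ell=\neg g$.

(Ordered databases) When $\Phi$ comes from a CNF scheme, everything above except the chain is the instantiation of finitely many defaults. To obtain the chain we *guard* arcs by database atoms $R(\mathbf u)$. A guarded arc is subdivided by a new vertex, indexed by all the variables involved, which is paired with each $\overline R(\mathbf u)$. The new vertex is excluded unless all the guards are true.

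List the clause atoms by predicate, and then lexicographically. Being first, last or consecutive in this list is a finite disjunction of conjunctions of equalities and atoms on *First*, *Succ* and *Last*. Equalities are expressed by repeating variables. So finitely many guarded arcs with variables give the chain, and the acyclicity hypothesis holds. Lemma 3.2(1) now yields every co-NP query.

(A query outside LFP) Let $db_{m,r}$ have $m$ *pigeons*, arranged in a line by relations *Min*, *Next* and *Max*, and $r$ further elements forming the relation *Hole*. Take the following arcs.

| Arc | Guards |
|---|---|
| $s\to\mathit{Start}(x)$ | $\mathit{Min}(x)$ |
| $\mathit{Start}(x)\to\mathit{Put}(x,z)$ | $\mathit{Hole}(z)$ |
| $\mathit{Put}(x,z)\to\mathit{Ban}(x,y,z)$ | $\mathit{Next}(x,y)$ |
| $\mathit{Ban}(x,y,z)\to\mathit{Ban}(x,y',z)$ | $\mathit{Next}(y,y')$ |
| $\mathit{Ban}(x,y,z)\to\mathit{Start}(x')$ | $\mathit{Max}(y),\ \mathit{Next}(x,x')$ |
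| $\mathit{Put}(x,z)\to g$ | $\mathit{Max}(x)$ |

Forbid the pairs $\{\mathit{Ban}(x,y,z),\mathit{Put}(y,z)\}$. On $db_{m,r}$ the acyclicity hypothesis holds. A path assigns a hole to each pigeon and bans that hole for all later pigeons. So $\neg g$ is entailed iff $r<m$.

The databases $db_{k+1,k}$ and $db_{k+1,k+1}$ are equivalent in the $k$-pebble game, as they have the same pigeons and at least $k$ interchangeable holes each. By (Q4), the query is not in LFP. ∎

## 6. The tractability/intractability frontier for entailment

We now check that Sections 4 and 5 cover every fragment.

Since letters may be repeated, a default of shape $\mu n$ can also be written with shape $\mu bc$. Call $\mathcal F$ *saturated* if $\mu bc\in\mathcal F$ implies $\mu n\in\mathcal F$ for every monomial $\mu$, and dually. Every fragment can be enlarged to a saturated one with the same theories.

**Lemma 6.1.** *Let $\mathcal F$ be saturated. If neither $\mathcal F$ nor its dual satisfies the hypothesis of Lemma 5.1, 5.2 or 5.3, then $\mathcal F$ is contained in one of the thirteen fragments.*

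**Proof.** Only conditional shapes need to be examined. By Lemma 5.1, $\mathcal F$ contains none of
$$\bar bn,\quad\bar bc,\quad\bar nc,\quad b\bar n,\quad b\bar c,\quad n\bar c.\tag{3}$$

**Case 1: $n$ or $\bar n$ is missing.** By duality, let $\bar n\notin\mathcal F$. Then no shape contains $\bar n$. No shape contains $\bar b$ either, since $\bar bn$ and $\bar bc$ are in (3), and $\bar b\bar c$ would give $\bar n$ by saturation.

If $n\notin\mathcal F$ too, the dual argument gives $\mathcal F\subseteq\mathcal F_1$. If $n\in\mathcal F$, the dual of Lemma 5.1 excludes $a\bar c$. By (3), a shape containing $\bar c$ then contains none of $a,b,n$. So $\mathcal F\subseteq\mathcal F_2$.

From now on $n,\bar n\in\mathcal F$, so Lemma 5.1 excludes $\bar ac$ and $a\bar c$. The only mixed links that $\mathcal F$ can contain are $a\bar n$, $\bar an$ and $n\bar n$.

**Case 2: $\mathcal F$ contains $a\bar n$ or $\bar an$.** By duality, let $a\bar n\in\mathcal F$. Lemmas 5.1 and 5.2 exclude $bn$, $bc$, all forks, and all links with a barred premise symbol. So $\bar a$, $b$, $\bar b$ and $\bar c$ occur in no conditional shape.

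A shape containing $\bar n$ has no other conclusion symbol and at most one $a$, so it divides $a\bar n$. Any other shape is a product of $a$, $n$ and $c$ that no fork divides. It is therefore $an$, $nn$, $ac^k$ or $nc^k$. Hence $\mathcal F\subseteq\mathcal F_7$.

**Case 3: the only mixed link of $\mathcal F$ is $n\bar n$.** Lemma 5.2(3) and its dual exclude every other link. So a conditional shape contains only $n$ and $\bar n$, each at most once. Hence $\mathcal F\subseteq\mathcal F_8$.

**Case 4: $\mathcal F$ has no mixed link.** A conditional shape has a premise symbol and a conclusion symbol, and now every premise symbol in it has the sign of every conclusion symbol. So it is positive or negative. If there is no unchecked link, then $\mathcal F\subseteq\mathcal F_3$.

Otherwise, by duality, there is an unchecked positive link. By Lemma 5.2(4) there is no negative link, so the only negative conditional shape is $\bar n$. One of the conditions of Lemma 5.3 fails.

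- Suppose (A) fails. Saturation then excludes $abc$ and $bbc$ as well. A shape containing $a$ or $b$ has no $n$, so it contains $c$ and has just one premise symbol. Hence $\mathcal F\subseteq\mathcal F_5$.
- Suppose (B) fails. There is no unchecked fork, so every conditional shape containing $c$ is $ac^k$, $bc^k$ or $nc^k$. If $ac\notin\mathcal F$, then $\mathcal F\subseteq\mathcal F_4$. If $ac\in\mathcal F$, there is no fork at all, and $\mathcal F\subseteq\mathcal F_6$. ∎

We can now state the main result.

**Theorem 6.2.** *Let $\mathcal F$ be a fragment.*

1. *If $\mathcal F$ is contained in one of the thirteen fragments, then entailment for $\mathcal F$-theories is in P, and every query expressible in $\mathcal F$ is expressed by an acyclic NU form.*
2. *Otherwise, entailment is co-NP-complete, and $\mathcal F$ expresses exactly the co-NP queries over ordered databases. It also expresses a query over unordered databases that no NU form expresses. If $\mathcal F$ is semi-normal, it expresses exactly the co-NP queries over all databases.*

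**Proof.** Part 1 follows from Theorems 4.5 and 3.3. We prove part 2.

(Membership) An extension omitting a literal can be guessed and checked in polynomial time, and a fixed form has polynomially many ground instances.

(Hardness) Saturate $\mathcal F$. The result is still contained in none of the thirteen fragments. By Lemma 6.1, one of Lemmas 5.1–5.3 applies to it or to its dual. Each gives co-NP-hardness through (2), and every co-NP query over ordered databases. Each also gives a query outside LFP, since the pigeonhole query is in co-NP. By Corollary 4.6, no NU form expresses that query.

Finally, a semi-normal fragment is already saturated, and neither it nor its dual satisfies (B). So it has a local simulation, and no order is needed. ∎

## 7. The frontier for outlier detection

This section draws two consequences for outliers. First, the frontier for Outlier-Witness Recognition is the same as for entailment.

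**Corollary 7.1.** *Outlier-Witness Recognition, general or strong, is in P for every fragment contained in one of the thirteen. For every other fragment it is $\mathrm{D^P}$-complete.*

**Proof.** (Membership) The problem amounts to $2|S|$ entailment tests. In any fragment, condition 1 of Definition 2.3 is in co-NP, and either version of condition 2 is in NP.

(Hardness) We reduce the $\mathrm{D^P}$-complete problem of deciding whether a CNF $\Phi_1$ is unsatisfiable and a CNF $\Phi_2$ is satisfiable. Take a new variable $z$. Let $\Phi$ consist of the clauses of $\Phi_1$, each extended by $z$, and those of $\Phi_2$, each extended by $\neg z$. Let $\rho$ make $z$ false.

Using a simulation, put $L=W_\rho$, $S=\{\neg\ell\}$ and $W=W_\Phi\cup L\cup S$. By (2), condition 1 says that $\Phi_1$ is unsatisfiable, and condition 2 says that $\Phi_1$ or $\Phi_2$ is satisfiable. As $S$ is a singleton, the general and strong versions coincide. ∎

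Second, we measure what is given up by restricting attention to strong outliers. An *outlier form* $(D,W_0,L)$ is like a query form, with a set $L\subseteq W_0$ of literals without arguments in place of $\ell$. Its *(strong) outlier query* is true on $db$ iff $L$ is a (strong) outlier in $(D,W_0\cup W_{db})$.

**Theorem 7.2.** *The strong outlier queries of quasi-acyclic NU forms are exactly the LFP queries. Their general outlier queries are exactly the NP queries. In both cases acyclic forms suffice.*

**Proof.** (Upper bounds) A general witness can be guessed, and then checked in polynomial time. For strong outliers we use a lemma of Angiulli et al. (2011, Section 5.4): in an NU theory, every strong outlier has a strong witness whose letters lie in one strongly connected component of the dependency graph. Such a witness has bounded size. It can therefore be quantified in first-order logic and checked by Lemma 4.3.

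(Strong outliers) Given an LFP query, take the defaults of Theorem 3.3 and replace $\rightsquigarrow C_0$ by $l\rightsquigarrow C_0$, for a new letter $l$. Let $W_0=\{l,\neg g\}$ and $L=\{l\}$.

The only fact whose complement is concluded by a default is $\neg g$, so the only possible witness is $\{\neg g\}$. With $l$ present, condition 1 holds iff the query is true. Without $l$, the clause $C_0$ is no longer enforced. All other clauses are satisfied by making the non-input atoms false, so $g$ is not entailed. Hence $L$ is a strong outlier iff the query is true.

(General outliers) Write an NP query as $\exists V_1\ldots\exists V_k\,\theta$. Build the preceding form for $\theta$, treating each $V=V_i$ as a database relation. Add the facts $\neg V(\mathbf x)$ and $\overline V(\mathbf x)$ to $W_0$, and add the defaults
$$\rightsquigarrow V(\mathbf x),\qquad V(\mathbf x)\rightsquigarrow\neg\overline V(\mathbf x).$$
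The form remains acyclic. A witness $S$ can contain only $\neg g$ and instances of the new facts. After $S$ is removed, with or without $l$, every extension contains

- $V(\mathbf u)$ iff $\neg V(\mathbf u)\in S$;
- $\overline V(\mathbf u)$ iff $\overline V(\mathbf u)\notin S$;
- $\neg\overline V(\mathbf u)$ iff both $\neg V(\mathbf u)$ and $\overline V(\mathbf u)$ are in $S$.

Suppose some relations $V_i$ satisfy $\theta$. Then $\neg g$, together with $\neg V_i(\mathbf u)$ and $\overline{V_i}(\mathbf u)$ for all $i$ and all $\mathbf u\in V_i$, is a witness.

Conversely, let $S$ be a witness. Condition 2 forces $\neg g\in S$, so $g$ is entailed once $S$ is removed. Condition 1 forces at least one of $V(\mathbf u)$ and $\overline V(\mathbf u)$ to hold for each $V$ and $\mathbf u$.

By the Claim in Theorem 3.3, the CNF for $\neg\theta$ is unsatisfiable when the corresponding input literals count as true. It stays unsatisfiable if we withdraw $\overline V(\mathbf u)$ wherever $V(\mathbf u)$ holds. The relations $V_i=\{\mathbf u:\neg V_i(\mathbf u)\in S\}$ therefore satisfy $\theta$. ∎

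The complement of the pigeonhole query is in NP and not in LFP. So over these forms, general outliers are strictly more expressive than strong ones, without any complexity assumption.

## 8. A technical discussion regarding the frontier

Among the thirteen fragments only $\mathcal F_7$ contains NU, so Theorem 6.2 says exactly how far NU can be enlarged. We may add defaults $:p\wedge q/p\wedge q$, strict rules $p:/q$, and non-normal defaults $:p/p\wedge q$, all at once. Adding either $:p\wedge q\wedge r/p\wedge q\wedge r$ or $u:p\wedge q/p\wedge q$ already yields all of co-NP. The reason shows in Lemma 4.3. Every implication there has a single letter on its left, so the positive parts of extensions are closed under union. A fork lets two letters jointly force a conclusion, and this closure is lost.

The same closure property confirms the remark of Angiulli et al. that completed databases are needed. Take an NU form $(D,\emptyset,g)$ with $g$ a letter, and supply only the positive facts $R(\mathbf u)$. Suppose two databases on the same domain have extensions omitting $g$. By conditions (a) and (b) of Lemma 4.3, the union of their positive parts gives such an extension for the union of the databases. Hence even the query "$R$ and $R'$ are both nonempty" cannot be expressed.

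Our results have three limits.

- They concern fragments defined by shapes. They do not classify global restrictions, or schemata that force a letter to be repeated.
- For fragments reached only by Lemma 5.3, we have shown that co-NP is captured only in the presence of an order.
- Tractable entailment does not imply tractable Outlier Recognition, which is NP-complete already for NU. We have not classified that problem within the thirteen fragments.

## 9. Conclusions

Over completed databases, normal unary theories express exactly the LFP queries, and hence all of P when an order is available. No cycles are needed, so this also holds for the quasi-acyclic theories on which strong outliers can be recognized efficiently. Among disjunction-free fragments defined by shapes, any fragment that expresses a query beyond NU has co-NP-complete entailment and captures co-NP over ordered databases.
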